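\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Pp}{\mathcal{P}_p(\X)}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dH}{d_{\mathrm{H}}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\toL}{\xrightarrow{L}}
\renewcommand{\emptyset}{\varnothing}

\title{A Short Proof of Strong Consistency for\\ Geometric and Adaptive $k$-Means Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Jaffe's theorem that $k$-means clustering is strongly consistent in every separable metric space admitting a weak convergence, even when the number and the domain of the cluster centers depend on the data and the optimal centers are not unique.
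The proof rests on one observation: after passing to a subsequence, a sequence of centers either converges, or is asymptotically strictly farther from every point of the space than some fixed admissible center.
This replaces both the a priori bound on the centers and the separate passage from weak to strong convergence.
The accompanying theorems on Markov chains and on large deviations follow in a few lines, the latter under a weaker moment condition which includes Gaussian data.
\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

Given data $Y_1,\ldots,Y_n$ in a metric space $(\X,d)$, the method of \textit{$k$-means clustering} summarizes them by a set of centers solving
\begin{equation}\label{eqn:kmeans}
\begin{cases}
\text{minimize}\qquad &\frac1n\sum_{i=1}^n\min_{x\in S}d^p(x,Y_i)\\
\text{subject to}\qquad &S\subseteq R\text{ and }1\le\#S\le k,
\end{cases}
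\end{equation}
where classically $R=\X=\R^m$ and $p=2$.
For independent, identically distributed (IID) data, Pollard \cite{Pollard} showed that the classical solutions converge almost surely to the solution of the population problem when the latter is unique.
Jaffe \cite{Jaffe} extended this to a large class of metric spaces, to data-dependent $k$ and $R$, and to non-unique solutions.
Our purpose is to prove Jaffe's theorem, in full, by a much shorter argument.

Subsection~\ref{subsec:variants} describes the setting, Subsection~\ref{subsec:results} states the results, and Subsection~\ref{subsec:lit} compares the proof with earlier ones.

\subsection{Variants of $k$-means clustering}\label{subsec:variants}

\noindent\textbf{Geometric variants.}
Following \cite{Jaffe,JaffeInfDim}, we say that $(\X,d)$ \textit{admits a weak convergence} if it carries a Hausdorff topology $\tau$ with three properties:
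\begin{enumerate}
\item[(W1)] Every $d$-bounded sequence has a $\tau$-convergent subsequence.
\item[(W2)] If $x_n\to x$ in $\tau$, then $d(y,x)\le\liminf_n d(y,x_n)$ for every $y\in\X$.
\item[(W3)] If $x_n\to x$ in $\tau$ and $d(y,x_n)\to d(y,x)$ for some $y\in\X$, then $d(x_n,x)\to0$.
\end{enumerate}
Complete Riemannian manifolds, uniformly convex Banach spaces, and the Wasserstein space are among the examples discussed in \cite[Section~2]{JaffeInfDim}.
Topological terms refer to $d$ unless $\tau$ is named.

\medskip
\noindent\textbf{Adaptive variants.}
The parameters $k$ and $R$ in \eqref{eqn:kmeans} may be replaced by data-dependent $k_n$ and $R_n$, as in the elbow method and in $k$-medoids.
The domains are then required to converge in the following sense.
Let $\mathrm{Ls}^\tau R_n$ be the set of points all of whose $\tau$-neighborhoods meet infinitely many $R_n$.
Let $\mathrm{Li}\,R_n$ be the set of points all of whose $d$-neighborhoods meet all but finitely many $R_n$.
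We write
\[
R_n\to R\qquad\text{to mean}\qquad \mathrm{Ls}^\tau R_n\subseteq R\subseteq\mathrm{Li}\,R_n.
\]

\subsection{Statement of results}\label{subsec:results}

Throughout the paper, $(\X,d)$ is a separable metric space admitting a weak convergence $\tau$, and we fix $1\le p<\infty$ and a point $o\in\X$.
Let $\Pp$ be the set of Borel probability measures $\mu$ with $\int d^p(o,y)\diff\mu(y)<\infty$.
For $\mu\in\Pp$ and any non-empty $A\subseteq\X$, finite or not, put $d(y,A):=\inf_{x\in A}d(y,x)$ and define the \textit{loss}
\[
L(A,\mu):=\|d(\cdot,A)\|_{L^p(\mu)}<\infty.
\]
Call $S$ \textit{feasible} for $(k,R)$ if $S\subseteq R$ and $1\le\#S\le k$.
Let $m(\mu,k,R)$ be the infimum of $L(S,\mu)$ over feasible $S$, and let $C_p(\mu,k,R)$ be the collection of feasible sets attaining it.
Thus the solutions of \eqref{eqn:kmeans} form $C_p(\bar\mu_n,k,R)$, where $\bar\mu_n:=\frac1n\sum_{i=1}^n\delta_{Y_i}$.
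Non-empty finite sets are compared in the Hausdorff metric
\[
\dH(S,T):=\max\Big\{\max_{x\in S}d(x,T),\ \max_{x\in T}d(x,S)\Big\}.
\]

The main result is the following, which is \cite[Theorem~1]{Jaffe}.

\begin{theorem}\label{thm:main}
Let $Y_1,Y_2,\ldots$ be IID with law $\mu\in\Pp$, on a complete probability space.
Let $R_n,R$ be random $\tau$-closed subsets of $\X$, and let $k_n,k$ be random positive integers.
Almost surely on
\begin{equation}\label{eqn:event}
\{k\le\#(R\cap\supp\mu)\}\cap\{k_n=k\text{ for all large }n\}\cap\{R_n\to R\},
\end{equation}
we have
\[
\max_{S_n\in C_p(\bar\mu_n,k_n,R_n)}\ \min_{S\in C_p(\mu,k,R)}\dH(S_n,S)\to0,
\]
the maximum and minimum being attained for all large $n$.
\end{theorem}

The idea of the proof is easy to see in a Hilbert space.
If $x_n\to a$ weakly and $\|x_n-a\|\to r>0$, then $\|y-x_n\|^2\to\|y-a\|^2+r^2$.
So in the limit \textit{every} point $y$ strictly prefers the center $a$ to the center $x_n$.
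The same is true, for any $a$, if $x_n$ escapes to infinity.
In an asymptotically optimal configuration, a center of either kind can therefore serve only a null set of points, and the convergent centers are optimal on their own.
But an optimal set needs $k$ points, so all of the centers converge.

Apart from basic integration theory, the proof uses only the strong law of large numbers, applied to countably many real-valued functions.
Replacing the strong law by other scalar limit theorems gives \cite[Theorems~2 and~3]{Jaffe}.
To state these, fix $\mu\in\Pp$ and a positive integer $k\le\#\supp\mu$, and for $\nu\in\Pp$ put
\[
D(\nu):=\sup_{T\in C_p(\nu,k,\X)}\ \inf_{S\in C_p(\mu,k,\X)}\dH(T,S).
\]

\begin{theorem}\label{thm:MC}
If $Y_1,Y_2,\ldots$ is a Harris-recurrent Markov chain (MC) with stationary distribution $\mu$, then almost surely $D(\bar\mu_n)\to0$, with both extrema attained for all large $n$.
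\end{theorem}

\begin{theorem}\label{thm:LDP}
If $Y_1,Y_2,\ldots$ are IID with law $\mu$, and $\int\exp(\alpha d^p(o,y))\diff\mu(y)<\infty$ for some $\alpha>0$, then for every $\varepsilon>0$ we have
\[
\limsup_{n\to\infty}\frac1n\log\P^*\big(D(\bar\mu_n)\ge\varepsilon\big)<0,
\]
where $\P^*$ denotes outer probability.
\end{theorem}

In \cite{Jaffe}, Theorem~\ref{thm:LDP} is stated for Polish spaces and with the moment condition for \textit{all} $\alpha>0$.
That condition excludes Gaussian data when $p=2$, and is conjectured there not to be necessary.
The version above confirms this.

\subsection{Related literature}\label{subsec:lit}

Pollard's theorem was carried to metric spaces by P\"arna \cite{Parna}, and to Banach spaces by Cuesta and Matr\'an \cite{CuestaMatran}, Lember \cite{Lember}, and Thorpe, Theil, Johansen, and Cade \cite{Thorpe}.
The Wasserstein space is treated by del Barrio, Cuesta-Albertos, Matr\'an, and Mayo-\'Iscar \cite{delBarrio}.
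More recently, Groisman, Jonckheere, Serres, and Sued \cite{Groisman} allow the metric itself to vary. Their spaces are compact, so the difficulty addressed here does not arise.

The closest work is of course \cite{Jaffe}.
We use none of its results, but we keep its outline: reduce to a deterministic continuity statement, take weak limits of the centers, show by a Fatou-type inequality that they are optimal, and combine the case of equality with (W3) and non-singularity.
Several ingredients are also well known.
Lemma~\ref{lem:measures} is the argument behind the portmanteau theorem and Varadarajan's theorem \cite{Varadarajan}.
Lemma~\ref{lem:nonsingular} is the usual argument of adding a center, as in \cite[Lemma~7]{Jaffe}.
Step~1 of Proposition~\ref{prop:limit} amounts to a special case of Fatou's lemma for varying measures \cite{FKZ}.
That lemma was applied to $k$-means in \cite{Thorpe}, together with the interchange of a lower limit and a finite minimum.

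What we add is the strict alternative of Lemma~\ref{lem:dichotomy}, which disposes of both kinds of non-compactness at once, and the evaluation of the loss on the infinite sets $\bigcup_{n\ge N}S_n$.
These make the following parts of the proof in \cite{Jaffe} unnecessary:
\begin{itemize}
\item the uniform boundedness of the empirical centers (Proposition~2 and its appendix; compare \cite[Proposition~3.3]{Thorpe});
\item the Skorokhod couplings and uniform integrability estimates (Lemmas~3--5);
\item the intersection of full-measure sets over all subsequences, and the ensuing analysis of Voronoi cells (Lemma~A.1 and the second half of Proposition~3);
\item the convergence of the optimal values for each number of centers $\ell\le k$ (Lemma~9).
\end{itemize}

Section~\ref{sec:prelim} contains one lemma on sets and one on measures.
Section~\ref{sec:cluster} proves the deterministic continuity statement, and Section~\ref{sec:prob} deduces the three theorems.

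\section{Preliminaries}\label{sec:prelim}

We do not relabel indices when passing to subsequences.

\subsection{Spaces of subsets}

The relation $R_n\to R$ passes to subsequences, and it holds for the constant sequence $R_n=R$ when $R$ is $\tau$-closed.
By definition, it implies that every $\tau$-limit of points $x_n\in R_n$ lies in $R$, and that $d(x,R_n)\to0$ for every $x\in R$.
The next lemma is our only use of (W1)--(W3).

\begin{lemma}\label{lem:dichotomy}
Suppose that $R_n\to R\neq\emptyset$ and $x_n\in R_n$.
Then there are a point $a\in R$ and a subsequence along which either
\begin{itemize}
\item[\textnormal{(i)}] $d(x_n,a)\to0$, or
\item[\textnormal{(ii)}] $d(y,a)<\liminf_n d(y,x_n)$ for every $y\in\X$.
\end{itemize}
\end{lemma}

\begin{proof}
If the sequence is unbounded, pass to a subsequence with $d(o,x_n)\to\infty$. Then (ii) holds for any $a\in R$.
Otherwise, use (W1) to pass to a subsequence with a $\tau$-limit $a$, which lies in $R$.
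If (ii) fails at some $y$, then (W2) gives $\liminf_n d(y,x_n)=d(y,a)$.
So $d(y,x_n)\to d(y,a)$ along a further subsequence, and (W3) gives (i).
\end{proof}

Note that each of (i) and (ii) persists along further subsequences.

\subsection{Spaces of measures}

For $\mu_n,\mu\in\Pp$, we write
\[
\mu_n\toL\mu\qquad\text{to mean}\qquad L(A,\mu_n)\to L(A,\mu)\text{ for every non-empty }A\subseteq\X.
\]
This can be checked on countably many functions.
By separability, $\X$ has a countable base of open sets that is closed under finite unions.
Let $f_1,f_2,\ldots$ be the indicators of these basic sets, and let $f_0:=d^p(o,\cdot)$.

\begin{lemma}\label{lem:measures}
If $\mu_n,\mu\in\Pp$ and $\int f_j\diff\mu_n\to\int f_j\diff\mu$ for every $j\ge0$, then $\mu_n\toL\mu$.
\end{lemma}

\begin{proof}
Every open set $U$ is the union of an increasing sequence of basic sets, so $\liminf_n\mu_n(U)\ge\mu(U)$.
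For continuous $f\ge0$, Fatou's lemma then gives
\begin{equation}\label{eqn:lsc}
\liminf_n\int f\diff\mu_n=\liminf_n\int_0^\infty\mu_n(f>t)\diff t\ge\int_0^\infty\mu(f>t)\diff t=\int f\diff\mu.
\end{equation}
Now take $f:=d^p(\cdot,A)$ and $g:=2^p(f_0+d^p(o,A))$, so that $0\le f\le g$ and $\int g\diff\mu_n\to\int g\diff\mu<\infty$.
Applying \eqref{eqn:lsc} to $f$ and to $g-f$ yields $\int f\diff\mu_n\to\int f\diff\mu$.
\end{proof}

\begin{remark}
The bound on open sets also holds whenever $\mu_n\to\mu$ weakly.
So weak convergence together with convergence of $p$th moments, which is the hypothesis of the deterministic results in \cite{Jaffe}, implies $\mu_n\toL\mu$.
\end{remark}

\section{Analysis of the clustering map}\label{sec:cluster}

Fix a positive integer $k$.
We first show that, in an asymptotically optimal sequence of configurations, the centers that converge already form an optimal set.

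\begin{proposition}\label{prop:limit}
Suppose that $\mu_n\toL\mu$ and $R_n\to R\ne\emptyset$.
Let $S_n=\{x_n^1,\ldots,x_n^k\}\subseteq R_n$, with repetitions allowed, satisfy $L(S_n,\mu_n)\le m(\mu_n,k,R_n)+\varepsilon_n$, where $\varepsilon_n\to0$.
Then there are a non-empty $I\subseteq\{1,\ldots,k\}$ and a subsequence along which $x_n^i$ converges to a point $a_i$ for each $i\in I$, and
\[
\{a_i:i\in I\}\in C_p(\mu,k,R).
\]
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:dichotomy} to each of the $k$ sequences in turn, obtaining one subsequence and points $a_1,\ldots,a_k\in R$.
Let $I$ be the set of indices for which (i) holds, and put
\[
h_i(y):=\liminf_n d(y,x_n^i),\qquad h(y):=\min_{1\le i\le k}h_i(y)=\liminf_n d(y,S_n).
\]
Then, at every point of $\X$,
\begin{equation}\label{eqn:strict}
h_i=d(\cdot,a_i)\quad\text{if }i\in I,\qquad\qquad h_i>d(\cdot,a_i)\quad\text{if }i\notin I.
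\end{equation}

\textit{Step 1: $\|h\|_{L^p(\mu)}\le m(\mu,k,R)$.}
Let $T$ be feasible for $(k,R)$.
Since $d(x,R_n)\to0$ for each $x\in T$, we can move the points of $T$ by at most some $\delta_n\to0$ to obtain sets $T_n$ feasible for $(k,R_n)$.
These satisfy $d(\cdot,T_n)\le d(\cdot,T)+\delta_n$.
Put $A_N:=\bigcup_{n\ge N}S_n$.
For $n\ge N$,
\[
L(A_N,\mu_n)\le L(S_n,\mu_n)\le L(T_n,\mu_n)+\varepsilon_n\le L(T,\mu_n)+\delta_n+\varepsilon_n.
\]
Letting $n\to\infty$ gives $L(A_N,\mu)\le L(T,\mu)$.
As $N\to\infty$, the functions $d(\cdot,A_N)=\inf_{n\ge N}d(\cdot,S_n)$ increase to $h$.
So $\|h\|_{L^p(\mu)}\le L(T,\mu)$ by monotone convergence, and we take the infimum over $T$.

\textit{Step 2: the centers outside $I$ can be discarded.}
The set $S:=\{a_1,\ldots,a_k\}$ is feasible for $(k,R)$, and $d(\cdot,S)\le h$ by \eqref{eqn:strict}.
Hence
\[
m(\mu,k,R)\le L(S,\mu)\le\|h\|_{L^p(\mu)}\le m(\mu,k,R)<\infty.
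\]
So $S$ is optimal, and $h(y)=d(y,S)$ for $\mu$-almost every $y$.
For such a $y$, choose $i$ with $h_i(y)=h(y)$. Then
\[
h_i(y)=d(y,S)\le d(y,a_i),
\]
and \eqref{eqn:strict} forces $i\in I$ and $d(y,a_i)=d(y,S)$.
Thus $\{a_i:i\in I\}$ is non-empty and has the same loss as $S$.
\end{proof}

To conclude that every center converges, we need to know that none can be spared.

\begin{definition}
A triple $(\mu,k,R)$ is \textit{non-singular} if $R\neq\emptyset$ and every member of $C_p(\mu,k,R)$ has exactly $k$ points.
\end{definition}

\begin{lemma}\label{lem:nonsingular}
If $\mu\in\Pp$ and $k\le\#(R\cap\supp\mu)$, then $(\mu,k,R)$ is non-singular.
\end{lemma}

\begin{proof}
Clearly $R\ne\emptyset$.
If $S$ is feasible and $\#S<k$, choose $z\in(R\cap\supp\mu)\setminus S$.
Then $S\cup\{z\}$ is feasible and $d(\cdot,S\cup\{z\})\le d(\cdot,S)$.
The inequality is strict on the open ball of radius $d(z,S)/2$ about $z$, which has positive measure.
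So $S$ is not optimal.
\end{proof}

We can now prove the continuity of the clustering map.

\begin{proposition}\label{prop:cty}
Suppose that $\mu_n\toL\mu$, that $R_n\to R$ with all these sets $\tau$-closed, and that $(\mu,k,R)$ is non-singular.
Put $C_n:=C_p(\mu_n,k,R_n)$ and $C:=C_p(\mu,k,R)$.
Then $C$, and $C_n$ for all large $n$, are non-empty and $\dH$-compact, and
\[
\max_{S_n\in C_n}\min_{S\in C}\dH(S_n,S)\to0.
\]
\end{proposition}

\begin{proof}
Since $\emptyset\ne R\subseteq\mathrm{Li}\,R_n$, we may discard finitely many $n$ and assume that every $R_n$ is non-empty.
Proposition~\ref{prop:limit}, applied to a minimizing sequence with the measure and the domain held constant, shows that $C$ and each $C_n$ are non-empty.

By non-singularity, the conclusion of Proposition~\ref{prop:limit} can hold only with $I=\{1,\ldots,k\}$ and $a_1,\ldots,a_k$ distinct.
This gives the following.
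\begin{itemize}
\item[$(*)$] If $S_n\in C_n$ for infinitely many $n$, then along a subsequence $\#S_n=k$ and $S_n$ converges in $\dH$ to a member of $C$.
\end{itemize}
So, for each $\varepsilon>0$, only finitely many $C_n$ contain a set $S_n$ with $\inf_{S\in C}\dH(S_n,S)\ge\varepsilon$ or with $\#S_n<k$.
That is, $\sup_{S_n\in C_n}\inf_{S\in C}\dH(S_n,S)\to0$, and $(\mu_n,k,R_n)$ is non-singular for all large $n$.

Finally, $(*)$ with the measure and the domain held constant says that the optimal sets of any non-singular triple with $\tau$-closed domain form a compact collection.
This applies to $C$ and to $C_n$ for large $n$, so both extrema are attained.
\end{proof}

\section{Probabilistic results}\label{sec:prob}

It remains to control the averages $\int f_j\diff\bar\mu_n=\frac1n\sum_{i=1}^nf_j(Y_i)$.

\subsection{Strong consistency for IID data}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
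By the strong law of large numbers, almost surely $\int f_j\diff\bar\mu_n\to\int f_j\diff\mu$ for all $j\ge0$.
Fix such an outcome lying in \eqref{eqn:event}.
Then $\bar\mu_n\toL\mu$ by Lemma~\ref{lem:measures}, and $(\mu,k,R)$ is non-singular by Lemma~\ref{lem:nonsingular}.
Since $R_n\to R$ and $k_n=k$ for all large $n$, Proposition~\ref{prop:cty} gives the conclusion.
\end{proof}

\subsection{Strong consistency for MC data}

We use the ergodic theorem \cite[Theorem~17.0.1]{MeynTweedie}: for a Harris-recurrent chain with stationary distribution $\mu$, started from any initial law, $\frac1n\sum_{i=1}^nf(Y_i)\to\int f\diff\mu$ almost surely for each $\mu$-integrable $f$.

\begin{proof}[Proof of Theorem~\ref{thm:MC}]
Repeat the preceding proof with $k_n=k$ and $R_n=R=\X$, using the ergodic theorem in place of the strong law.
\end{proof}

\subsection{Large deviations for IID data}

We use the Cram\'er--Chernoff bound \cite[Section~2.2]{DZ}: if $Z_1,Z_2,\ldots$ are IID real random variables whose moment generating function is finite near $0$, then for each $\delta>0$ there is $c>0$ such that $\P(|\frac1n\sum_{i=1}^nZ_i-\mathbb{E}Z_1|\ge\delta)\le2e^{-cn}$ for all $n$.

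\begin{proof}[Proof of Theorem~\ref{thm:LDP}]
We claim that there is an integer $J\ge1$ such that, for all $\nu\in\Pp$,
\[
\max_{0\le j\le J}\left|\int f_j\diff\nu-\int f_j\diff\mu\right|<\frac1J\qquad\text{implies}\qquad D(\nu)<\varepsilon.
\]
If not, choose a counterexample $\nu_J$ for each $J$.
Then $\nu_J\toL\mu$ by Lemma~\ref{lem:measures}, so $D(\nu_J)\to0$ by Lemma~\ref{lem:nonsingular} and Proposition~\ref{prop:cty}.
This contradicts $D(\nu_J)\ge\varepsilon$.

Each $f_j(Y_1)$ has a moment generating function that is finite near $0$, by hypothesis for $j=0$ and by boundedness for $j\ge1$.
The Cram\'er--Chernoff bound with $\delta=1/J$ and a union bound now give some $c>0$ with
\[
\P^*\big(D(\bar\mu_n)\ge\varepsilon\big)\le2(J+1)e^{-cn}\qquad\text{for all }n.\qedhere
\]
\end{proof}

\end{document}
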